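# THE BAYESIAN WASSERSTEIN BARYCENTER INHERITS THE HELLINGER RATE OF THE POSTERIOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein barycenter of a posterior law on models is known to be consistent in Wasserstein distance when the models have uniformly light tails. We show that the quadratic barycenter also estimates the true density, at the speed of the posterior. Assume the usual conditions for a posterior Hellinger rate $\varepsilon_n$. If the true log-density is locally $\beta$-Hölder, $\beta\le1$, and mild growth and Poincaré conditions hold, then the barycenter converges in Hellinger distance at rate $\varepsilon_n^\beta$, up to a logarithm which disappears on bounded domains. No uniform tail bound is imposed on the models. For Lipschitz densities the posterior rate is thus preserved. The exponent $\beta$ is optimal already in a one-parameter model. For every Wasserstein order $p\in(1,\infty)$ other than $2$, even Hellinger consistency can fail.

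**Keywords:** Bayesian learning, Wasserstein barycenter, density estimation, posterior contraction, Hellinger distance, Monge–Ampère equation.

## 1. Introduction

Let $x_1,\dots,x_n$ be independent observations from an unknown density $m_0$, let $\Pi$ be a prior on densities, and let $\Pi_n$ be the posterior. To extract a single predictive law from $\Pi_n$, Backhoff-Veraguas, Fontbona, Rios and Tobar [2] proposed the *Bayesian Wasserstein barycenter* (BWB), a minimizer $\hat m_n$ of

$$\nu\mapsto\int W_p(\nu,m)^p\,\Pi_n(dm).\tag{1.1}$$

Their consistency result [2, Theorem 3.11] assumes that $m_0$ lies in the Kullback–Leibler support of $\Pi$, and that

(a) $\operatorname{supp}(\Pi)$ is $W_p$-bounded;

(b) $\sup_{m\in\operatorname{supp}(\Pi)}\int e^{\lambda_0 d(x,x_0)^p}m(dx)<\infty$ for some $\lambda_0>0$ and $x_0$.

It concludes that $W_p(\hat m_n,m_0)\to0$ almost surely.

This gives no speed and does not control the density of $\hat m_n$. The Bayesian model average (BMA), by contrast, inherits the Hellinger rate of the posterior through convexity. That argument is unavailable for the BWB, which moves mass instead of mixing it. We ask whether the BWB nevertheless keeps the rate.

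Our first and main contribution, Theorem 3.2, answers this for $p=2$ on $\mathbb R^q$. Under prior mass and entropy conditions of the type in [9], giving a posterior rate $\varepsilon_n$, the Hellinger distance $h$ satisfies

$$h(\hat m_n,m_0)=O\big(\varepsilon_n^{\beta}(\log n)^c\big)\quad\text{a.s.}$$

Here $\beta\le 1$ is the Hölder exponent of $\log m_0$, and $c=0$ on bounded domains. Conditions (a) and (b) are replaced by finiteness of the prior Wasserstein risk. In exchange we need the quantitative assumptions on the prior just mentioned, and some regularity of $m_0$. For standard nonparametric priors and smooth $m_0$, the BWB therefore attains the minimax rate of density estimation, up to logarithms.

Our second contribution is the deterministic inequality behind this result, Theorem 3.4. It bounds the Hellinger distance from a barycenter to $m_0$ when almost all the models are Hellinger-close to $m_0$, however far away these models place their remaining mass.

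Our third contribution, in Section 4, shows that two restrictions cannot be avoided. For each $\beta<1$ there is a one-parameter model in which the BMA converges at rate $n^{-1/2}$ and the BWB at the exact rate $n^{-\beta/2}$. For each $p\in(1,\infty)\setminus\{2\}$ there is a prior satisfying our hypotheses and those of [2] whose $p$-barycenter is not Hellinger consistent.

Work following [2] has studied the posterior in Wasserstein distance. Chae, De Blasi and Walker [8] obtain consistency and rates on the line under posterior moment conditions; see also [14]. The stability estimates for barycenters in [6] are likewise in Wasserstein distance. Stability of densities is known for penalized barycenters [4, 7, 20], where the penalty supplies the regularity.

Closest to our method are the Jensen inequalities of Agueh and Carlier [1] and Kim and Pass [10], which build on McCann's displacement convexity [13]. For log-concave $m_0$ they bound $D_{KL}(\hat m_n\|m_0)$ by the posterior mean of $D_{KL}(m\|m_0)$, a quantity that Hellinger contraction does not control. We use the same Jacobian inequality as [10], in a way that requires neither convexity nor second derivatives of $\log m_0$. We know of no earlier rate for the density of the BWB in a nonparametric model.

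We end with notation. A measure and its Lebesgue density share a symbol, and $T(\nu)$ is the image of $\nu$ under $T$. We put $h(\nu,\nu')^2=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$, so that $h^2\le\|\nu-\nu'\|_1\le2h$. The closed ball of radius $r$ about the origin is $B_r$, and $\langle m\rangle:=1+\int|y|\,m(dy)$. A probability measure $f$ has *Poincaré constant* $C_P$ if $\operatorname{Var}_f(\zeta)\le C_P\int|\nabla\zeta|^2df$ for all $\zeta\in C^1(\mathbb R^q)$. The symbol $C_q$ denotes constants depending only on $q$.

## 2. The barycenter and its density

Except in Section 4.2, where $p$ varies, we work under the following convention.

**Assumption 2.1.** The data space $\mathcal X\subseteq\mathbb R^q$ is closed and convex, with the origin in its interior. Models are densities vanishing outside $\mathcal X$, and $p=2$.

We write $\mathcal X_r=\mathcal X\cap B_r$. As in [2], $\Gamma\in\mathcal W_2(\mathcal W_{2,ac}(\mathcal X))$ means that $\Gamma$ is a law on models with $\iint|y|^2m(dy)\Gamma(dm)<\infty$. A barycenter of $\Gamma$ minimizes $\int W_p(\nu,m)^p\,\Gamma(dm)$ over all probability measures $\nu$ on $\mathbb R^q$.

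**2.1. Barycenters and optimal maps.** Let $\Gamma\in\mathcal W_2(\mathcal W_{2,ac}(\mathcal X))$. We use three known facts.

- The barycenter $\mu$ of $\Gamma$ exists and is unique [11]. It is absolutely continuous [12].
- The optimal maps $T_m=\nabla\varphi_m$ from $\mu$ to $m$, with $\varphi_m$ convex, have a jointly measurable version, and by [3, Lemma 3.1]
$$\int T_m(x)\,\Gamma(dm)=x\quad\text{for $\mu$-a.e. }x.\tag{2.1}$$
In particular $\mu(\mathcal X)=1$.
- Each $T_m$ has an a.e. inverse, and $\mu(x)=m(T_mx)\det D^2\varphi_m(x)$ for $\mu$-a.e. $x$, where $D^2$ is the Alexandrov Hessian [13], [19, Theorems 2.12 and 4.8].

The next lemma is the Euclidean form of the Jacobian inequality of Kim and Pass [10]. We include a proof because our measures need not have compact support.

**Lemma 2.2.** *For $0<\alpha\le1/q$ and $\mu$-a.e. $x$,*
$$\int\Big(\frac{\mu(x)}{m(T_mx)}\Big)^{\alpha}\,\Gamma(dm)\le1.$$

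*Proof.* Let $\Omega=\{\mu>0\}$ and let $e$ be a coordinate vector. Translations are continuous in $L^1_{loc}$, so there are $t_l\downarrow0$ with $1_\Omega(x+t_le)\to1$ for a.e. $x\in\Omega$. The quotients
$$1_\Omega(x+t_le)\,\frac{(T_m(x+t_le)-T_m(x))\cdot e}{t_l}$$
are nonnegative and converge to $\partial_e^2\varphi_m(x)$, for $\Gamma\otimes\mu$-a.e. $(m,x)$. By (2.1) their $\Gamma$-integrals are at most $1$. Fatou's lemma and summation over $e$ give $\int\Delta\varphi_m(x)\Gamma(dm)\le q$. Since $(\det D^2\varphi_m)^{1/q}\le\Delta\varphi_m/q$, the claim holds for $\alpha=1/q$. Jensen's inequality gives it for smaller $\alpha$. $\square$

**2.2. From Hellinger to Wasserstein distance.** Peyre [15, Theorem 1] proved that
$$W_2(f,\nu)\le2\sup\Big\{\int\zeta\,d(\nu-f):\ \zeta\in C^1,\ \int|\nabla\zeta|^2df\le1\Big\}.\tag{2.2}$$
A truncation turns this into a Hellinger bound.

**Lemma 2.3.** *Let $f,\nu$ be probability measures on $B_r$, and let $f$ have Poincaré constant $C_P$. Then $W_2(f,\nu)\le(6\sqrt{C_P}+4r)\,h(f,\nu)$.*

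*Proof.* Write $h=h(f,\nu)$. Let $g$ be the density of $\nu\wedge4f$ with respect to $f$, and let $t=1-\int g\,df$. Where $\nu>4f$ we have $\nu\le4(\sqrt\nu-\sqrt f)^2$, so $t\le4h^2$. The probability measure $\nu'=(g+t)f$ therefore satisfies $W_2(\nu,\nu')\le2r\sqrt t\le4rh$.

Since $|g-1|\le3|\sqrt g-1|$, we have $\|g-1\|_{L^2(f)}\le3h$. Hence
$$\int\zeta\,d(\nu'-f)=\operatorname{Cov}_f(\zeta,g)\le3h\sqrt{C_P}\,\|\nabla\zeta\|_{L^2(f)},$$
and (2.2) gives $W_2(f,\nu')\le6\sqrt{C_P}\,h$. $\square$

## 3. Rates of convergence

**3.1. The main result.** We require the following of the true density.

**Assumption 3.1.** We have $m_0=e^{-V}$ on $\mathcal X$. There are $\beta\in(0,1]$ and $a\ge1$ such that, for all large $r$:

1. $|V(x)-V(y)|\le r^a|x-y|^\beta$ for $x,y\in\mathcal X_r$;
2. the conditioned measure $m_0(\cdot\,|B_r)$ has Poincaré constant $r^a$;
3. $m_0(B_r^c)\le\exp(-r^{1/a})$.

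For bounded $\mathcal X$, this says exactly that $m_0$ is positive and $\beta$-Hölder. On $\mathbb R^q$ it holds with $\beta=1$ for finite Gaussian mixtures, and for log-concave densities with $\nabla V$ of polynomial growth. It is preserved when a bounded $\beta$-Hölder function is added to $V$.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $\Pi\in\mathcal W_2(\mathcal W_{2,ac}(\mathcal X))$. Let $\varepsilon_n\to0$, and let $t_n$ be nondecreasing with $(\log n)^2\le t_n\le n\varepsilon_n^2$. Suppose that, for all large $n$:*

*(i) $\Pi\big(m:\ \int\log\frac{m_0}{m}\,dm_0\le \frac{t_n}n,\ \int\big(\log\frac{m_0}{m}\big)^2dm_0\le \frac{t_n}n\big)\ge e^{-t_n}$;*

*(ii) some set of models $\mathcal M_n$ with $\Pi(\mathcal M_n^c)\le e^{-12t_n}$ is covered by at most $e^{n\varepsilon_n^2}$ Hellinger balls of radius $\varepsilon_n$.*

*Then there is a constant $C$, depending only on $m_0$ and the constants in Assumption 3.1, such that almost surely, for all large $n$,*
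$$h(\hat m_n,m_0)\le C\,\varepsilon_n^\beta\,(\log n)^{2a^2}.$$
*If $\mathcal X$ is bounded, the logarithmic factor can be omitted.*

Conditions (i) and (ii) are those by which posterior rates are usually proved. They are established in [18] for Gaussian process priors on the log-density. For a positive density on a cube of Hölder smoothness $s>1$, and a process of matching regularity, the BWB thus attains the minimax rate $n^{-s/(2s+q)}$.

They are established in [17] for Dirichlet process mixtures of normals on $\mathbb R^q$. These priors violate both (a) and (b). They belong to $\mathcal W_2(\mathcal W_{2,ac})$ as soon as the base measure has a second moment and the kernel covariance has a finite prior mean. If $m_0$ meets the conditions of [17] and Assumption 3.1 with $\beta=1$, the BWB attains the adaptive rates of that paper, up to logarithms.

**Remark 3.3.** Under (b), the conclusion implies $W_2(\hat m_n,m_0)\to0$. Indeed, (2.1) and Jensen's inequality bound the fourth moments of $\hat m_n$ uniformly. By [19, Proposition 7.10] and Cauchy–Schwarz,
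$$W_2(\hat m_n,m_0)^2\le2\int|x|^2|\hat m_n-m_0|\,dx=O\big(h(\hat m_n,m_0)\big).$$

Theorem 3.2 is proved in Section 3.4. It follows from an estimate in which no data appear.

**Theorem 3.4.** *Let $m_0=e^{-V}$ on $\mathcal X$, let $\varepsilon,\delta,\beta\in(0,1]$ and let $r\ge1$. Suppose that $m_0(B_r^c)\le\varepsilon^2$, that $m_0(\cdot\,|B_r)$ has Poincaré constant $C_P$, and that $|V(x)-V(y)|\le(|x-y|/\delta)^\beta$ on $\mathcal X_{25r}$. If $\Gamma\in\mathcal W_2(\mathcal W_{2,ac}(\mathcal X))$ satisfies*
$$\int_{\{h(m,m_0)>\varepsilon\}}\langle m\rangle\,\Gamma(dm)\le\varepsilon^2,\tag{3.1}$$
*then its barycenter $\mu$ satisfies*
$$h(\mu,m_0)\le C_q\Big(\frac{\varepsilon\,(r+\sqrt{C_P})}{\delta}\Big)^{\beta}.$$

We first bound $h(\mu,m_0)$ in terms of the displacements $u=u_m(x):=T_m(x)-x$, and then bound the displacements. Throughout, $P=\Gamma\otimes\mu$.

**3.2. Small displacements give close densities.**

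**Proposition 3.5.** *Let $R\ge1$ and $\delta,\beta\in(0,1]$. Suppose that $m_0=e^{-V}$ on $\mathcal X$, with $|V(x)-V(y)|\le(|x-y|/\delta)^\beta$ on $\mathcal X_{R+1}$. For $\Gamma\in\mathcal W_2(\mathcal W_{2,ac}(\mathcal X))$ put*
$$\bar\varepsilon^{\,2}=\int h(m,m_0)^2\,\Gamma(dm),\qquad s^2=\mu(B_R^c)+\int_{\{|x|\le R\}}\min\Big(\frac{|u|^2}{\delta^2},\frac{|u|}{\delta}\Big)dP.$$
*Then $h(\mu,m_0)\le C_q(\bar\varepsilon+s^\beta)$.*

We integrate a Hellinger-type function of $\mu/m_0$ against a smoothed version of $m_0$. The only term of first order in $u$ is then linear in $u$, and (2.1) cancels it.

*Proof.* Since $h\le\sqrt2$, we may assume $s\le1$.

*Step 1: the weight.* Compose $V$ with the projection onto the convex set $\mathcal X_{R+1}$, and convolve with a standard mollifier supported in $B_\delta$. The resulting function $U$ satisfies
$$|U-V|\le1\ \text{ on }\mathcal X_{R+1},\qquad|\nabla U|\le C_q/\delta,\qquad|D^2U|\le C_q/\delta^2.$$
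Let $w=e^{-U}$ on $\mathcal X_{R+1}$ and $w=m_0$ elsewhere. Then $\omega:=w/m_0$ takes values in $[e^{-1},e]$ on $\mathcal X$.

*Step 2: the divergence.* Let $\alpha=1/(2q)$ and
$$\Phi(t)=(1-\alpha)t+\alpha-t^{1-\alpha},\qquad\Psi(t)=\alpha t+1-\alpha-t^\alpha .$$
Both are nonnegative. The AM–GM inequality gives $t^{1-\alpha}\le(1-2\alpha)t+2\alpha\sqrt t$ and $t^\alpha+t^{1-\alpha}\ge2\sqrt t$. Therefore
$$\Phi(t)\ge\alpha(\sqrt t-1)^2,\qquad\Psi(t)\le(\sqrt t-1)^2\le(t-1)^2.\tag{3.2}$$
In particular $I:=\int_{\mathcal X}w\,\Phi(\mu/m_0)\,dx\ge(\alpha/e)\,h(\mu,m_0)^2$.

Define, $P$-a.e.,
$$j=\frac{m_0(x)}{m(T_mx)},\qquad k=\frac{m_0(T_mx)}{m(T_mx)}.$$
Lemma 2.2 says that $(m_0/\mu)^\alpha\ge\int j^\alpha d\Gamma$, $\mu$-a.e. Hence
$$I=\alpha\int w\,dx+\int\omega\,\big[1-\alpha-(m_0/\mu)^\alpha\big]d\mu\le\alpha\int w\,dx+\int\omega(x)\,[1-\alpha-j^\alpha]\,dP.\tag{3.3}$$

*Step 3: the good set.* Let $H=\{(m,x):|x|\le R,\ |u|\le\delta,\ k\le4\}$. Since $T_m(\mu)=m$, we have $\int(\sqrt k-1)^2dP\le\bar\varepsilon^{\,2}$. It follows that
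$$P(H^c)\le\bar\varepsilon^{\,2}+s^2.\tag{3.4}$$
On $H$ we have $j=ke^{D}$, where $D=V(T_mx)-V(x)$ satisfies $|D|\le(|u|/\delta)^\beta\le1$. Thus $j\le4e$ and $|j-1|\le3e|\sqrt k-1|+2|D|$. By Jensen's inequality,
$$\int_H(j-1)^2dP\le C_q(\bar\varepsilon^{\,2}+s^{2\beta}).\tag{3.5}$$

*Step 4: the mass of the weight.* Fix $m$ and let $H_m$ be the corresponding section of $H$. Put $A_m=\{y:m(y)>0,\ T_m^{-1}y\in H_m\}$. Then
$$\int_{A_m}w\,dy=\int_{H_m}\frac{w(T_mx)}{m(T_mx)}\,d\mu=\int_{H_m}\omega(x)\,j\,\frac{w(T_mx)}{w(x)}\,d\mu.$$
From $m_0\le2m+2(\sqrt m-\sqrt{m_0})^2$ we also get
$$\int_{A_m^c}w\,dy\le2e\big(\mu(H_m^c)+h(m,m_0)^2\big).$$
Add these two relations, average over $m$, and insert the result in (3.3). With (3.4), this gives
$$I\le\int_H\omega(x)\Big[\Psi(j)+\alpha j\Big(\frac{w(T_mx)}{w(x)}-1\Big)\Big]dP+C_q(\bar\varepsilon^{\,2}+s^2).\tag{3.6}$$

*Step 5: cancellation.* On $H$, Taylor's formula gives
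$$\Big|\frac{w(T_mx)}{w(x)}-1+\nabla U(x)\cdot u\Big|\le C_q\frac{|u|^2}{\delta^2}.$$
Using (3.2), the bound $j\le4e$ and Young's inequality, the bracket in (3.6) is at most
$$-\alpha\nabla U(x)\cdot u+C_q\big((j-1)^2+|u|^2/\delta^2\big).$$
The quadratic terms are controlled by (3.5) and the definition of $s$. By (2.1), the integral of $\omega(x)\nabla U(x)\cdot u$ over $\{|x|\le R\}$ vanishes. Hence
$$\Big|\int_H\omega\,\nabla U\cdot u\,dP\Big|\le C_q\int_{H^c\cap\{|x|\le R\}}\frac{|u|}\delta\,dP\le C_q\big(P(H^c)+s^2\big).$$
Altogether $I\le C_q(\bar\varepsilon^{\,2}+s^{2\beta})$. $\square$

On a bounded domain nothing more is needed.

**Corollary 3.6.** *Let $\mathcal X$ be bounded and let $m_0$ be positive and $\beta$-Hölder on $\mathcal X$. Put $\sigma^2=\int W_2(m,\mu)^2\Gamma(dm)$. Then, with constants independent of $\Gamma$,*
$$h(\mu,m_0)\le C(\bar\varepsilon+\sigma^\beta)\le C'\,\bar\varepsilon^{\,\beta}.$$

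*Proof.* Choose $R$ with $\mathcal X\subseteq B_R$, so that $s\le\sigma/\delta$ in Proposition 3.5. Minimality of $\mu$ and Lemma 2.3 give $\sigma^2\le\int W_2(m,m_0)^2\Gamma(dm)\le C\bar\varepsilon^{\,2}$. $\square$

**3.3. Models with arbitrary tails.** On an unbounded domain, $\sigma$ can be huge even if all the models are Hellinger-close to $m_0$. We show that the remote mass responsible for this barely affects the bulk of $\mu$.

In this part we fix $r\ge1$, $\eta>0$ and a measurable set $\mathcal G$ of models such that
$$m(B_r^c)\le\eta\quad\text{for }m\in\mathcal G,\qquad\int_{\mathcal G^c}\langle m\rangle\,\Gamma(dm)\le\eta.\tag{3.7}$$
Split $T_m=Y_m+Z_m$, where $Y_m=T_m\,1_{\{m\in\mathcal G,\ |T_m|\le r\}}$. For $\tau\ge r$, let $\mu_\tau$ be the unnormalized restriction of $\mu$ to $B_\tau$, and put
$$\Sigma(\tau)=\iint|Y_m(x)-x|^2\,d\mu_\tau\,d\Gamma,\qquad M(\tau)=\iint|Z_m(x)|\,d\mu_\tau\,d\Gamma.$$
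We also use $W_2^2$ for the transport cost between finite measures of equal mass.

**Lemma 3.7.** *Suppose $\tau\ge r$ and $\mu(B_\tau)\ge2\eta$. For every measure $\nu$ on $B_\tau$ of mass $\mu(B_\tau)$,*
$$\Sigma(\tau)+\tau M(\tau)\le\int W_2\big(\nu,Y_m(\mu_\tau)\big)^2\,\Gamma(dm)+C_q\eta\tau^2.\tag{3.8}$$
*In particular, $M(\tau)\le C_q\eta\tau$.*

*Proof.* One of the $2q$ signed coordinate vectors, say $e$, satisfies $\iint(Z_m\cdot e)_+d\mu_\tau d\Gamma\ge M(\tau)/(2q)$. Put
$$z=5q\tau e,\qquad\theta=\eta/\mu(B_\tau),\qquad\nu'=(1-\theta)\nu+\eta\delta_z.$$
We compare $\mu$ with the probability measure $\nu'+(\mu-\mu_\tau)$.

Fix $m$ and choose $O\subseteq B_\tau$ with $\mu(O)=\eta$. If $m\in\mathcal G$, then $\mu(Z_m\ne0)\le\eta$ and $\mu$ has no atoms. We can therefore take $O$ to consist of $B_\tau\cap\{Z_m\cdot e>0\}$ and a part of $B_\tau\cap\{Z_m=0\}$. If $m\notin\mathcal G$, take any $O$. In both cases
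$$\int_OZ_m\cdot e\,d\mu\ge\int(Z_m\cdot e)_+\,d\mu_\tau-\langle m\rangle1_{\mathcal G^c}(m).\tag{3.9}$$

On a measure space of mass $\mu(B_\tau)$, take variables $x\sim\mu_\tau$ and $X\sim\nu$ such that $(Y_m(x),X)$ is an optimal coupling. The law of $X$ on $\{x\notin O\}$ and the measure $(1-\theta)\nu$ are each obtained by removing mass $\eta$ from $\nu$. So one is turned into the other by moving mass at most $\eta$. After enlarging the space, we obtain $X'\sim\nu'$ such that $X'=z$ on $\{x\in O\}$, $|X'|\le\tau$ elsewhere, and $\{X'\ne X\}$ has mass at most $2\eta$.

Since $Y_m\cdot Z_m=0$, every vector $v$ satisfies
$$|T_m-v|^2=|Y_m-v|^2+|Z_m|^2-2Z_m\cdot v.$$
Apply this with $v=X'$ and with $v=x$, and keep the map $T_m$ outside $B_\tau$. We find that $W_2(\nu'+\mu-\mu_\tau,m)^2-W_2(\mu,m)^2$ is at most
$$W_2\big(\nu,Y_m(\mu_\tau)\big)^2+2\eta(6q\tau)^2-\int|Y_m-x|^2d\mu_\tau+4\tau\int|Z_m|\,d\mu_\tau-10q\tau\int_OZ_m\cdot e\,d\mu.$$
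Insert (3.9) and integrate over $m$. By minimality of $\mu$,
$$0\le\int W_2\big(\nu,Y_m(\mu_\tau)\big)^2d\Gamma+72q^2\eta\tau^2-\Sigma(\tau)+4\tau M(\tau)-5\tau M(\tau)+10q\tau\eta.$$
As $\tau\ge1$, this proves (3.8). For $\nu=\mu_\tau$ the integral in (3.8) is at most $\Sigma(\tau)$, which gives the last claim. $\square$

We next use Rado's centerpoint theorem [16]. It states that for a finite measure on $\mathbb R^q$ there is a point $z$ such that every closed half-space containing $z$ carries at least the fraction $1/(q+1)$ of the mass.

**Lemma 3.8.** *Under (3.7), $\mu(B_{24r}^c)\le C_q\eta$.*

*Proof.* Cover $\mathbb R^q$ by $C_q$ closed circular cones of half-angle $\pi/6$. Let $\mathcal C$ be one of them, with unit axis $e$. Any $x,x'\in\mathcal C$ satisfy $x\cdot x'\ge|x||x'|/2$. It suffices to bound $\mu(\mathcal C\setminus B_{24r})$, and we may assume that this mass exceeds $(q+2)\eta$. Choose $\rho>24r$ such that $A=\mathcal C\setminus B_\rho$ has mass $(q+2)\eta$.

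Let $z$ be a centerpoint of $\mu$ restricted to $A$. Every closed half-space containing $z$ meets $A$ in mass greater than $\eta$. By separation, $z$ lies in the closed convex hull of every $A'\subseteq A$ with $\mu(A\setminus A')\le\eta$. In particular $z\in\mathcal C$ and $|z|\ge e\cdot z\ge\rho/2$.

Fix $m\in\mathcal G$, and let $A'$ consist of the points of $A$ at which $T_m=\nabla\varphi_m$ and $|T_m|\le r$. For $\mu$-a.e. $x\in B_\rho$ and all $x'\in A'$, monotonicity gives
$$T_m(x)\cdot(x'-x)\le T_m(x')\cdot(x'-x)\le2r|x'|\le4r\,e\cdot x'.$$
The two outer terms are affine in $x'$, so $T_m(x)\cdot(z-x)\le4r|z|$. Put $b(x)=\int_{\mathcal G^c}|T_m(x)|\Gamma(dm)$. By (2.1),
$$x\cdot(z-x)\le4r|z|+b(x)|z-x|\quad\text{for $\mu$-a.e. }x\in B_\rho.$$
If $x\in\mathcal C\cap B_{\rho/8}$, then $|x|\le|z|/4$, and the left side is at least $|x||z|/4$. Hence $|x|\le16r+8b(x)$. Since $\int b\,d\mu\le\eta$,
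$$\mu\big(\mathcal C\cap\{24r<|x|\le\rho/8\}\big)\le\mu(b>r)\le\eta.$$

There remains the shell $\{\max(24r,\rho/8)<|x|\le\rho\}$. On it, (2.1) gives $\int|Z_m(x)|\,d\Gamma\ge|x|-r\ge\rho/16$. If $\mu(B_\rho)\ge2\eta$, the shell therefore has mass at most $16M(\rho)/\rho\le C_q\eta$, by Lemma 3.7. Otherwise it has mass below $2\eta$. $\square$

**3.4. Proofs of the theorems.**

*Proof of Theorem 3.4.* Since $h\le\sqrt2$, we may assume that $\varepsilon$ is smaller than a constant depending on $q$. Let $\mathcal G=\{m:h(m,m_0)\le\varepsilon\}$, $\eta=4\varepsilon^2$ and $R=24r$. For $m\in\mathcal G$ we have $m(B_r^c)\le2m_0(B_r^c)+2\varepsilon^2\le\eta$, so (3.7) holds. Lemmas 3.8 and 3.7 give
$$\mu(B_R^c)\le C_q\varepsilon^2,\qquad M(R)\le C_q\varepsilon^2r.$$

Let $f=m_0(\cdot\,|B_r)$, and let $m'=Y_m(\mu_R)/\mu(B_R)$, a probability measure on $B_r$. For $m\in\mathcal G$ we have $\|m'-m\|_1\le2\eta+2\mu(B_R^c)$. Also $\|f-m_0\|_1\le2\varepsilon^2$. Hence $h(m',f)\le C_q\varepsilon$, and Lemma 2.3 gives
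$$W_2(m',f)\le C_q\varepsilon(r+\sqrt{C_P}).$$
The other models have total weight at most $\varepsilon^2$ and satisfy $W_2(m',f)\le2r$. So (3.8), with $\nu=\mu(B_R)f$, yields
$$\Sigma(R)\le C_q\varepsilon^2(r^2+C_P).$$

Where $Z_m(x)=0$ we have $u=Y_m(x)-x$. The event $\{Z_m(x)\ne0\}$ has $P$-measure at most $2\eta$, and on it $|u|\le|x|+|Z_m(x)|$. The quantities in Proposition 3.5 therefore satisfy $\bar\varepsilon^{\,2}\le3\varepsilon^2$ and
$$s^2\le\mu(B_R^c)+\frac{\Sigma(R)}{\delta^2}+\frac{2\eta R+M(R)}{\delta}\le C_q\,\frac{\varepsilon^2(r^2+C_P)}{\delta^2}.$$
Since $R+1\le25r$, that proposition applies and finishes the proof. $\square$

*Proof of Theorem 3.2.* By Lemma A.1 in the appendix, almost surely $\Pi_n\in\mathcal W_2(\mathcal W_{2,ac}(\mathcal X))$ and, for all large $n$,
$$\int_{\{h(m,m_0)>L\varepsilon_n\}}\langle m\rangle\,\Pi_n(dm)\le e^{-t_n}\le\frac1n\le\varepsilon_n^2,\tag{3.10}$$
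where $L\ge1$ is universal. Apply Theorem 3.4 to $\Gamma=\Pi_n$ with
$$\varepsilon=L\varepsilon_n,\qquad r=(\log n)^a,\qquad C_P=r^a,\qquad\delta=(25r)^{-a/\beta}.$$
Assumption 3.1 gives $m_0(B_r^c)\le1/n$ and the other hypotheses. The resulting bound is at most $C\varepsilon_n^\beta r^{2a}$. If $\mathcal X$ is bounded, take instead a fixed large $r$ with $\mathcal X\subseteq B_r$. $\square$

**Remark 3.9.** Theorem 3.2 also holds for the empirical barycenter of $k_n$ independent posterior draws, for *every* sequence $k_n\ge1$; compare [2, Lemma 4.3], where $k_n$ depends on the data. Indeed, by (3.10) and Markov's inequality, the empirical law of the draws violates (3.1) with conditional probability at most $ne^{-t_n}$, which is summable.

## 4. On the sharpness of the assumptions

Both examples below are built on the line. There $W_p$ is the $L^p(0,1)$ distance between quantile functions, which we denote by $Q_m$.

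**4.1. Barycenter versus model average for rough densities.**

**Proposition 4.1.** *Let $0<\beta<1$ and $\mathcal X=[0,1]^q$. There are a positive $\beta$-Hölder density $m_0$ and a prior on a one-parameter family, satisfying (i) and (ii) with $\varepsilon_n=n^{-1/2}\log n$, such that*
$$\int h(m,m_0)^2\,\Pi_n(dm)=O_P(1/n)\qquad\text{and}\qquad\liminf_n n^{\beta/2}h(\hat m_n,m_0)>0\quad\text{a.s.}$$

By convexity of $h^2$, the BMA converges here at rate $n^{-1/2}$. By Corollary 3.6, applied after a translation, $n^{-\beta/2}$ is the exact order for the BWB.

*Proof.* It suffices to treat $q=1$. Taking the product of every model with a fixed uniform law does the same to the barycenter and preserves Hellinger distances.

Let
$$m_0(x)=1+c\sum_{l\ge3}2^{-l\beta}\cos(2\pi2^lx),$$
with $c>0$ so small that $\frac12\le m_0\le\frac32$. This Weierstrass function is $\beta$-Hölder. Its quantile function $Q$ fixes the multiples of $1/8$, and $Q'$ is $\beta$-Hölder with values in $[\frac23,2]$. Let $\theta$ be uniform on $[-\frac1{16},\frac1{16}]$ and put
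$$m_\theta=\big(1+4\theta(1_{[0,1/4]}-1_{[3/4,1]})\big)m_0.$$
Both divergences in (i) are $O(\theta^2)$, and $h(m_\theta,m_{\theta'})=O(|\theta-\theta'|)$. So (i) and (ii) hold with $t_n=(\log n)^2$.

The posterior density $\pi_n$ of $\theta$ is proportional to $(1+4\theta)^{N_1}(1-4\theta)^{N_2}$, where $N_1,N_2$ count the observations in the two outer quarters. Almost surely, for large $n$, $-(\log\pi_n)''$ lies between two positive multiples of $n$. The mode $(N_1-N_2)/(4N_1+4N_2)$ tends to $0$ a.s. and is $O_P(n^{-1/2})$. This gives the first assertion. It also gives $\max\pi_n\le C\sqrt n$ eventually.

For $v\in J=[\frac5{16},\frac{11}{16}]$ we have $Q_{m_\theta}(v)=Q(v-\theta)$. The quantile function of $\hat m_n$ is the posterior mean of the $Q_{m_\theta}$, so it equals $\hat Q=Q*\pi_n$ on $J$. Moreover $\hat Q(J)\supseteq I:=[\frac38,\frac58]$.

Each level set $\{\pi_n>t\}$ is an interval of length at most $1/t$. The convolution of $Q'$ with its indicator is therefore Lipschitz on $J$ with constant $Ct^{-\beta}$. Integrating over $0<t<C\sqrt n$ shows that $\hat Q'$ is Lipschitz on $J$ with constant $Cn^{(1-\beta)/2}$. As $\frac23\le\hat Q'\le2$, the density $\hat m_n=1/(\hat Q'\circ\hat Q^{-1})$ obeys a bound of the same order on $I$.

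For $N=2^l\ge8$, orthogonality and integration by parts now give
$$2h(\hat m_n,m_0)\ge\int_I(m_0-\hat m_n)\cos(2\pi Nx)\,dx\ge\frac c8N^{-\beta}-\frac{Cn^{(1-\beta)/2}}N.$$
Take $N\in[K\sqrt n,2K\sqrt n]$ with $K$ a large constant. The right side is then at least $cN^{-\beta}/16$. $\square$

**4.2. Other Wasserstein orders.** For $p\ne2$, densities of barycenters can be badly behaved; Brizzi and Portinale [5] study their integrability. The next result shows that a rapidly contracting posterior does not prevent this.

**Proposition 4.2.** *Let $p\in(1,\infty)\setminus\{2\}$ and let $m_0$ be uniform on $\mathcal X=[0,1]$. There is a prior with an atom at $m_0$, satisfying (a), (b), and (i), (ii) with $\varepsilon_n=n^{-1/2}\log n$, for which the minimizer $\hat m_n$ of (1.1) obeys*
$$\limsup_n h(\hat m_n,m_0)\ge\tfrac1{10}\quad\text{a.s.}$$

*Proof.* Put $\vartheta(y)=|y|^{p-1}\operatorname{sgn}y$. Minimizing (1.1) pointwise in the quantile level $v$ shows that $Q_{\hat m_n}(v)$ is, for a.e. $v$, the unique zero of the increasing function
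$$y\mapsto\int\vartheta(y-Q_m(v))\,\Pi_n(dm).\tag{4.1}$$
This zero is nondecreasing in $v$, so it does define a quantile function.

*The models.* Let $f_N$ have period $1/N$ and take the values $\frac32$ and $\frac12$ on the first and second half of each period. For $0<A\le\frac1{16}$ put
$$f^{\pm A}=f\cdot\big(1\mp1_{[0,A]}\pm1_{[1-A,1]}\big).$$
Suppose that $f=m_0$, or that $f=f_N$ with $NA$ an integer. Then $f^{\pm A}$ is a probability density bounded by $3$, and $Q_{f^{\pm A}}=Q_f\pm A$ on $I=[\frac14,\frac34]$.

Up to normalization, the prior gives weight $1$ to $m_0$. For each $k\ge1$ it gives weight $w_k$ to each of two models, which we call level $k$:

- if $p>2$, they are $f_{N_k}^{+A_k}$ and $f_{N_k}^{-A_k}$;
- if $p<2$, they are $f_{N_k}^{+A_k}$ and $m_0^{+D_k}$.

In both cases we put $D_k=A_k(1+w_k^{-1/(p-1)})$.

*The parameters.* Set $A_0=\frac1{16}$ and $n_0=0$. Suppose that the levels $l<k$ have been chosen, together with numbers $\eta_l>0$. Choose, in this order:

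1. $n_k>n_{k-1}$ such that $n_k$ observations meet both $[0,A_{k-1}]$ and $[1-A_{k-1},1]$ with probability at least $1-2^{-k}$;
2. $w_k\in(0,e^{-k}]$ with $3^{n_l}w_k\le2^{-k-1}\eta_l$ for all $l<k$;
3. a negative power of two $A_k<A_{k-1}$ with $n_kD_k\le2^{-k-3}$.

It remains to choose $N_k$ and $\eta_k$; we drop the index $k$. Let $N\ge1/A$ be a power of two, $\gamma=1/(100N)$ and $Q=Q_{f_N}$, so that $|Q(v)-v|\le1/N$. Fix $v\in I$ and $\Lambda\ge2^{-n}$.

If $p>2$, put $y_*=Q(v)$ and
$$G(y)=\vartheta(y-v)+w\Lambda\big[\vartheta(y-y_*-A)+\vartheta(y-y_*+A)\big].$$
Since $\vartheta(A+\gamma)-\vartheta(A-\gamma)\ge A^{p-2}\gamma$, we have
$$\pm G(y_*\pm\gamma)\ge w2^{-n}A^{p-2}\gamma-(2/N)^{p-1}.$$

If $p<2$, put $y_*=Q(v)+A$ and
$$G(y)=\vartheta(y-v)+w\vartheta(y-v-D)+w\Lambda\vartheta(y-y_*).$$
By the choice of $D$, the sum of the first two terms vanishes at $y=v+A$, and it is smooth near that point. So for large $N$,
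$$\pm G(y_*\pm\gamma)\ge w2^{-n}\gamma^{p-1}-C/N,$$
with $C$ independent of $N$, $v$ and $\Lambda$.

In either case the lower bound is positive for large $N$. Fix such an $N=N_k$ and call the bound $\eta_k$.

Conditions (a) and (b) hold because $\mathcal X$ is bounded. With $t_n=(\log n)^2$, the atom at $m_0$ gives (i). For (ii), let $\mathcal M_n$ consist of $m_0$ and the first $n$ levels.

*The barycenter at time $n_k$.* By Borel–Cantelli, almost surely for all large $k$, the first $n_k$ observations meet both end intervals of length $A_{k-1}$ and avoid both end intervals of length $D_k$. All levels below $k$ then have likelihood zero. The models $m_0$ and $m_0^{+D_k}$ have likelihood $1$, and the models $f_{N_k}^{\pm A_k}$ have a common likelihood $\Lambda\ge2^{-n_k}$.

For $y\in[0,1]$, the function (4.1) is thus a positive multiple of $G(y)$ plus the contribution of the higher levels. That contribution is at most $2\cdot3^{n_k}\sum_{l>k}w_l\le\eta_k/2$ in absolute value. Hence $|Q_{\hat m_{n_k}}(v)-y_*|\le\gamma$ for a.e. $v\in I$.

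As $v$ runs through $I$, the point $y_*$ runs through $N/2$ periods of $f_N$. It lies in their first halves for a set of $v$ of measure $3/8$. The $\gamma$-neighbourhood of these half-periods has Lebesgue measure $0.26$ and $\hat m_{n_k}$-measure at least $3/8$. Therefore $h(\hat m_{n_k},m_0)\ge0.115$. $\square$

We do not know whether the logarithm in Theorem 3.2 is needed on unbounded domains, nor whether Proposition 4.2 extends to $p=1$.

## Appendix A. A weighted posterior bound

The following is the argument of Ghosal, Ghosh and van der Vaart [9], carried out with the weight $\langle m\rangle$.

**Lemma A.1.** *Under the hypotheses of Theorem 3.2 there is a universal $L\ge1$ such that, almost surely, $\Pi_n\in\mathcal W_2(\mathcal W_{2,ac}(\mathcal X))$ for all $n$, and*
$$\int_{\{h(m,m_0)>L\varepsilon_n\}}\langle m\rangle\,\Pi_n(dm)\le e^{-t_n}\quad\text{for all large }n.$$

*Proof.* Let $\Lambda_n(m)=\prod_{i\le n}m(x_i)/m_0(x_i)$, so that $\Pi_n$ is proportional to $\Lambda_n\Pi$.

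*The denominator.* Let $N$ be a large power of two and let $\mathcal K_N$ be the set in (i). Let $\xi$ be the average of $\log(m_0/m)$ under $\Pi(\cdot\,|\mathcal K_N)$. Its mean and variance under $m_0$ are at most $t_N/N$. By Kolmogorov's maximal inequality, $\sum_{i\le n}\xi(x_i)\le3t_N$ for all $n\le2N$, outside an event of probability at most $2/t_N$. These probabilities are summable over the powers of two. By Jensen's inequality and Borel–Cantelli, almost surely, for all large $N$ and $N\le n<2N$,
$$\int\Lambda_n\,d\Pi\ge\Pi(\mathcal K_N)\,e^{-3t_N}\ge e^{-4t_n}.\tag{A.1}$$
A denominator that vanishes once vanishes forever, so all the denominators are positive. Since $\mathbb E\Lambda_n(m)\le1$, we also have $\iint|y|^2m(dy)\Lambda_n(m)\Pi(dm)<\infty$ a.s. This proves the first claim.

*The numerator.* By [9, Section 7], the covering bound in (ii) provides a universal $L$ and tests $\phi_n$ with the following property for large $n$:
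$$\mathbb E_{m_0}\phi_n\le e^{-6n\varepsilon_n^2},\qquad\mathbb E_m(1-\phi_n)\le e^{-6n\varepsilon_n^2}\quad\text{if }m\in\mathcal M_n,\ h(m,m_0)>L\varepsilon_n.$$
Fubini's theorem, with Cauchy–Schwarz on $\mathcal M_n^c$, gives
$$\mathbb E\Big[(1-\phi_n)\int_{\{h(m,m_0)>L\varepsilon_n\}}\langle m\rangle\Lambda_n\,d\Pi\Big]\le2e^{-6t_n}\Big(\int\langle m\rangle^2d\Pi\Big)^{1/2}.$$
The last integral is finite, and $\sum_ne^{-t_n}<\infty$. By Markov's inequality and Borel–Cantelli, almost surely for large $n$ we have $\phi_n\le\frac12$ and the bracket is at most $\frac12e^{-5t_n}$. Dividing by (A.1) completes the proof. $\square$
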